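# A short proof of the second-order eigenvalue characterization of robust Rayleigh quotient minimizers

Claude

*Autonomous unpublished manuscript*

## Abstract

Bai, Lu and Vandereycken showed that a regular local minimizer of a robust Rayleigh quotient is an eigenvector for the smallest positive eigenvalue of a second-order matrix pair, and that the converse holds if this eigenvalue is simple. We give a short proof that applies the unconstrained second derivative test to three explicit functions. It uses no Lagrange multiplier theorem, strong convexity or eigenvector expansion. We assume only that the worst-case matrices are continuously differentiable near the point and that the numerator matrix is positive definite there. If the eigenvalue is simple and the worst-case matrices are also scale invariant with locally Lipschitz derivatives, the same proof yields their local quadratic convergence theorem for the self-consistent-field iteration, without an eigenvector perturbation theorem.

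## 1 Introduction

Let $A$ and $B$ be real symmetric matrices with $B\succ0$. Minimizing the Rayleigh quotient (RQ) $x^TAx/x^TBx$ amounts to finding the smallest eigenvalue of $Ax=\lambda Bx$. If the matrices are uncertain and the worst case is minimized, they come to depend on $x$, and a minimizer need not belong to their smallest eigenvalue. Bai, Lu and Vandereycken [1] found a corrected matrix pair for which the position of the eigenvalue is known. This note gives a simpler proof of their result.

### 1.1 Robust Rayleigh quotient minimization

Let $A(\mu)$ and $B(\xi)$ be real symmetric $n\times n$ matrices that depend continuously on parameters in compact sets $\Omega$ and $\Gamma$. Put

$$
g(x)=\max_{\mu\in\Omega}x^TA(\mu)x,\qquad h(x)=\min_{\xi\in\Gamma}x^TB(\xi)x .
$$

Both functions are homogeneous of degree two. For each $x$, choose optimizers $\mu^*(x)$ and $\xi^*(x)$, and set $G(x)=A(\mu^*(x))$ and $H(x)=B(\xi^*(x))$. Then, for all $x$ and $y$,

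$$
g(x)=x^TG(x)x\ \ge\ x^TG(y)x,\qquad h(x)=x^TH(x)x\ \le\ x^TH(y)x . \tag{1}
$$

We consider the problem

$$
\min_{x\in\mathbb R^n} g(x)\quad\text{s.t.}\quad h(x)=1. \tag{2}
$$

In [1], $A$ and $B$ are smooth with $A(\mu)\succ0$ and $B(\xi)\succeq0$. In that case (2) is the normalized form of minimizing the robust RQ $g/h$.

### 1.2 Background and related work

The main theorem of [1], its Theorem 2, describes the local minimizers of (2) through a nonlinear eigenvalue problem with eigenvector dependence (NEPv). The only proof we know in this generality is the original one, which has four stages:

1. Strong convexity of $g$ is established, and the derivatives of $g$ and $h$ are computed.
2. The Lagrange multiplier theorem gives a first-order NEPv.
3. The constrained second-order necessary and sufficient conditions reduce the question to a quadratic form on the tangent space.
4. That form is evaluated by expanding tangent vectors in an eigenbasis.

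Theorem 3 of [1] then proves quadratic convergence of the self-consistent-field (SCF) iteration from a perturbation theorem for definite pairs [13, Theorem VI.3.7].

Several other works are close. Roh and Bai [11] apply the second-order NEPv to robust common spatial patterns; we did not have that text at hand and make no comparison with it. Lasserre [10] expresses the second-order necessary condition for a homogeneous function on the sphere through eigenvalues of its Hessian, also starting from the constrained optimality conditions. Jarlebring, Kvaal and Michiels [8] use the Jacobian of a scale-invariant NEPv in an inverse iteration. Jarlebring and Upadhyaya [9] analyze a Jacobian-based SCF iteration as an inexact Newton method.

### 1.3 Contributions and outline

The theorems below are those of [1], stated under the weaker hypotheses that our proofs need. The contribution is the argument. We apply the second derivative test on $\mathbb R^n$ to

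$$
g(x)-x^TG(y)x,\qquad g-\lambda h,\qquad g-\lambda h+\tfrac14(h-1)^2 .
$$

The first function gives the derivative formulas and the positive definiteness together. The second gives necessity, and the third gives sufficiency. The key point is that a local minimizer of (2) is an *unconstrained* local minimizer of $g-\lambda h$. The Hessian of this function is therefore semidefinite on the whole space, and that statement already is the eigenvalue ordering. The Hessian of the third function also replaces the perturbation theorem in the convergence proof.

Each of these devices is classical. The first function is the primal–dual function of Silberberg [12], and its first-order consequence is the envelope theorem; see [4] and [1, Lemma 2]. The second is Dinkelbach's function [6]. The third is an augmented Lagrangian [7], a familiar route to sufficiency [2]. In §4, the Taylor estimate (7) is taken from [1], and the last step is a residual bound in the spirit of Davis and Kahan [5].

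In §2 we compute the derivatives, in §3 we prove the characterization, and in §4 we prove quadratic convergence. Concluding remarks are in §5. No result of [1] is used in the proofs.

**Notations:** We write $\|\cdot\|$ for the Euclidean norm and $\partial_i$ for $\partial/\partial x_i$. The angle between the lines spanned by $x$ and $y$ is $\angle(x,y)$. A scalar $\lambda$ is an eigenvalue of the pair $(P,Q)$ if $Px=\lambda Qx$ for some $x\ne0$. It is simple if its algebraic multiplicity is one, in which case its eigenspace is a line.

## 2 Basic properties

Besides elementary calculus, we use two textbook facts.

**Second derivative test** (see [2]). At a local minimizer $z$ of a $C^1$ function $\varphi$ on an open set, $\nabla\varphi(z)=0$. If $\varphi$ is $C^2$, then also $\nabla^2\varphi(z)\succeq0$. Conversely, if $\varphi$ is $C^2$ with $\nabla\varphi(z)=0$ and $\nabla^2\varphi(z)\succ0$, then $z$ is a strict local minimizer.

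**Rayleigh principle** (see [3]). Let $P\succ0$ and $Q$ be symmetric. The eigenvalues of $(Q,P)$ are real, and the largest is

$$
\tau(P,Q)=\max_{\|x\|=1}\frac{x^TQx}{x^TPx}.
$$

The eigenvalues of $(P,Q)$ are their reciprocals. So if $\tau>0$, the smallest positive eigenvalue of $(P,Q)$ is $1/\tau$. In particular, for an eigenvalue $\lambda>0$ of $(P,Q)$,

$$
\lambda\text{ is the smallest positive eigenvalue}\iff \tau\le 1/\lambda\iff P-\lambda Q\succeq0. \tag{3}
$$

**Definition 1 (Smooth point).** *A point $z$ is smooth if $G$ and $H$ are continuously differentiable in a neighborhood of $z$.*

A regular point in the sense of [1] is one with $h(z)\neq0$ at which $\mu^*$ and $\xi^*$ are twice continuously differentiable. In the setting of [1], such a point is smooth, and the derivatives of $G$ and $H$ are Lipschitz near it.

At a smooth point $x$, let $\widetilde G(x)$ and $\widetilde H(x)$ be the matrices whose $i$th rows are $x^T\partial_iG(x)$ and $x^T\partial_iH(x)$. Following [1], set

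$$
\mathcal G=G+\widetilde G,\qquad \mathcal H=H+\widetilde H .
$$

**Lemma 1.** *On the open set of smooth points, $g$ and $h$ are $C^2$, the matrices $\mathcal G$ and $\mathcal H$ are symmetric, and*

$$
\begin{aligned}
\tfrac12\nabla g(x)&=G(x)x=\mathcal G(x)x, &\qquad \tfrac12\nabla^2 g(x)&=\mathcal G(x)\succeq G(x),\\
\tfrac12\nabla h(x)&=H(x)x=\mathcal H(x)x, &\qquad \tfrac12\nabla^2 h(x)&=\mathcal H(x)\preceq H(x).
\end{aligned}
$$

*Proof.* Fix a smooth point $y$. By (1), the function

$$
r(x)=g(x)-x^TG(y)x=x^T\big(G(x)-G(y)\big)x
$$

is nonnegative and vanishes at $y$. Hence $\nabla r(y)=0$. Computed from the two expressions for $r$, this reads $\nabla g(y)=2G(y)y$ and $\widetilde G(y)y=0$.

Since $y$ is arbitrary, $\nabla g(x)=2G(x)x$ is continuously differentiable, and its Jacobian is $2\mathcal G^T$ by the product rule. Hessians are symmetric, so $\nabla^2g=2\mathcal G$. Thus $r$ is $C^2$ near its minimizer $y$, and $0\preceq\nabla^2r(y)=2\big(\mathcal G(y)-G(y)\big)$.

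The same argument applies to $-h$ and $-H$. □

## 3 The nonlinear eigenvalue problem

**Theorem 1 (Second-order NEPv; [1, Theorem 2]).** *Let $z$ be a smooth point with $h(z)=1$ and $G(z)\succ0$. Then $\mathcal G(z)\succ0$, and the following statements hold.*

*(a) If $z$ is a local minimizer of (2), then*

$$
\mathcal G(z)z=\lambda\mathcal H(z)z, \tag{4}
$$

*where $\lambda$ is the smallest positive eigenvalue of $(\mathcal G(z),\mathcal H(z))$.*

*(b) If (4) holds with $\lambda$ the smallest positive eigenvalue of this pair, and $\lambda$ is simple, then $z$ is a strict local minimizer of (2).*

*Proof.* Lemma 1 gives $\mathcal G(z)\succeq G(z)\succ0$. Put $\lambda=g(z)>0$. Multiplying (4) by $z^T$ shows that this is the only value for which (4) can hold. With $f=g-\lambda h$ and $M=\mathcal G(z)-\lambda\mathcal H(z)$, Lemma 1 gives

$$
f(z)=0,\qquad \nabla f(z)=2Mz,\qquad \nabla^2f(z)=2M .
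$$

(a) For $x$ near $z$, the point $x/\sqrt{h(x)}$ is feasible and near $z$. Hence $g(x)/h(x)\ge\lambda$, that is, $f(x)\ge0=f(z)$. The second derivative test gives $Mz=0$ and $M\succeq0$. By (3), this is the assertion.

(b) By (3) and simplicity, $M\succeq0$ and its null space is spanned by $z$. The vector $u=H(z)z=\frac12\nabla h(z)$ satisfies $u^Tz=1$. So the semidefinite matrices $M$ and $uu^T$ have no common nonzero null vector, and

$$
M+uu^T\succ0. \tag{5}
$$

At $z$, the function $f+\frac14(h-1)^2$ has gradient zero and Hessian $2(M+uu^T)$. It therefore has a strict local minimum there. On the feasible set it equals $g-\lambda$. □

By Lemma 1, equation (4) is the same as $G(z)z=\lambda H(z)z$. So the first-order NEPv of [1, Theorem 1] is a consequence of the proof rather than an ingredient.

**Remark 1.** Definiteness of the data enters only through $G(z)\succ0$. Theorem 1 therefore also covers the semidefinite variant in [1, Remark 2].

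**Remark 2.** The proof shows why the ordering can fail for the first-order pair $(G(z),H(z))$. Minimality forces $M\succeq0$, whereas Lemma 1 gives $G(z)-\lambda H(z)\preceq M$. The smaller matrix need not be semidefinite.

## 4 SCF iteration

One step of the SCF iteration for (4), without line search, is

$$
z_{k+1}\longleftarrow\text{an eigenvector for the smallest positive eigenvalue }\lambda_{k+1}\text{ of }(\mathcal G(z_k),\mathcal H(z_k)). \tag{6}
$$

The optimization problems that define $\mu^*(x)$ and $\xi^*(x)$ depend only on the line through $x$. As in [1], we now take the chosen optimizers to do the same. Then $G$ and $H$ are *scale invariant*: $G(tx)=G(x)$ and $H(tx)=H(x)$ for $t\ne0$. Differentiating these identities shows that $\mathcal G$ and $\mathcal H$ are scale invariant too.

**Theorem 2 (Quadratic convergence; [1, Theorem 3]).** *Let $(\lambda,z)$ satisfy the hypotheses of Theorem 1(b). Suppose that $G$ and $H$ are scale invariant and have Lipschitz derivatives near $z$. If $\sin\angle(z_k,z)$ is sufficiently small, then the step (6) is defined and*

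$$
\sin\angle(z_{k+1},z)=O\big(\sin^2\angle(z_k,z)\big).
$$

*Proof.* Scale $z_k$ to be the point of its line nearest to $z$, so that

$$
d:=\|z_k-z\|=\|z\|\sin\angle(z_k,z).
$$

Write $\mathcal G_k=\mathcal G(z_k)$ and $\mathcal H_k=\mathcal H(z_k)$, and keep $M$ and $u$ from the proof of Theorem 1.

The function $\tau$ is continuous, being the maximum of a jointly continuous function over the unit sphere. Hence $\lambda_{k+1}=1/\tau(\mathcal G_k,\mathcal H_k)$ exists for small $d$ and tends to $\lambda$ as $d\to0$. So $M_k=\mathcal G_k-\lambda_{k+1}\mathcal H_k$ tends to $M$. By (5), there is a constant $c>0$ with $M_k+uu^T\succeq cI$ for all small $d$.

By Lemma 1, the map $x\mapsto\mathcal H(x)x$ has Jacobian $\mathcal H$, which is Lipschitz near $z$. Expanding this map about $z_k$ gives

$$
u=\mathcal H(z)z=\mathcal H_kz_k+\mathcal H_k(z-z_k)+O(d^2)=\mathcal H_kz+O(d^2). \tag{7}
$$

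Likewise $\lambda u=\mathcal G(z)z=\mathcal G_kz+O(d^2)$. Thus $M_kz=(\lambda-\lambda_{k+1})u+O(d^2)$.

Normalize $\|z_{k+1}\|=1$, and put $\alpha=u^Tz_{k+1}$ and $e=z_{k+1}-\alpha z$. Then $|\alpha|\le\|u\|$ and $u^Te=0$. Since $M_kz_{k+1}=0$,

$$
c\|e\|^2\le e^TM_ke=-\alpha\,e^TM_kz=O(d^2)\,\|e\| .
$$

Therefore $\sin\angle(z_{k+1},z)\le\|e\|=O(d^2)$. □

**Remark 3.** In [1, Theorem 3], the finite eigenvalue $\lambda$ is assumed to be simple and the smallest one. Under the assumptions of [1], the identity $g(z)=\lambda h(z)$ forces $h(z)>0$ and $\lambda>0$. So $\lambda$ is the smallest positive eigenvalue, and $z$ can be scaled to $h(z)=1$. Theorem 2 thus contains that statement, and it also allows the pair to have negative eigenvalues.

## 5 Concluding remarks

The characterization rests on the inequalities (1) and the homogeneity of $g$ and $h$. The inequalities identify the second-order pair with half the Hessians and make $\mathcal G(z)$ positive definite when $G(z)$ is. Homogeneity removes the constraint, so that the ordering of the eigenvalue becomes the semidefiniteness of one Hessian. When the eigenvalue is simple, the single inequality (5) gives strict minimality and, under the added hypotheses of Theorem 2, quadratic convergence. Like the original proof, ours does not treat points at which the worst-case matrices fail to be differentiable.
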